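# A short convergence proof for the hybrid three-term conjugate gradient projection method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yin, Jian, Jiang, Liu and Wang proved that their hybrid three-term conjugate gradient projection method converges to a solution of a convex constrained system of equations in $\mathbb R^n$, provided that a solution exists and the mapping is monotone and Lipschitz continuous. We give a short, self-contained proof of this theorem. The memory in the search direction is collected in one bounded rank-one matrix, and the argument that makes an iteration well defined is then applied again at a cluster point. No sufficient descent constant, trust region constant or estimate at a rejected steplength is needed. The proof covers all admissible parameters and every continuous monotone mapping for which the problem is solvable.

**Keywords** Derivative-free projection method · Three-term conjugate gradient method · Global convergence · Fejér monotonicity

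**Mathematics subject classification (2010)** 65K10 · 65H10

## 1 Introduction

Let $\mathcal C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. This paper concerns the problem

$$F(x)=0,\qquad x\in\mathcal C. \tag{1}$$

The main case of interest is that of a monotone mapping:

$$(F(x)-F(y))^\top(x-y)\ge 0,\qquad \forall x,y\in\mathbb R^n. \tag{2}$$

Solodov and Svaiter [2] solved monotone equations by projecting each iterate onto a hyperplane that separates it from the solutions. Wang et al. [3] adapted this technique to convex constraints. Yin et al. [1] combined it with an adaptive line search and a hybrid version of the three-term direction of Li [4], obtaining the hybrid three-term conjugate gradient projection (HTTCGP) method. Their main result [1, Theorem 1] states that the whole sequence of iterates converges to a solution if (1) is solvable and $F$ is monotone and Lipschitz continuous. Its proof begins with the sufficient descent and trust region estimates

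$$F(x_k)^\top d_k\le -c_1\|F(x_k)\|^2,\qquad \|d_k\|\le c_2\|F(x_k)\| \tag{3}$$

for the directions $d_k$. It then bounds the steplengths $\alpha_k$ from below and shows that $\alpha_k\|d_k\|\to0$.

Later, Gonçalves and Menezes [5] and Ou and Li [6] developed general frameworks for such methods. Jin et al. [7] considered a framework that contains the HTTCGP, and wrote out a convergence argument without Lipschitz continuity. That argument also passes through (3) and $\alpha_k\|d_k\|\to0$, after which it takes a limit in the line search test at the last rejected steplength. Recently, Hamiss et al. [8] followed the same route for a spectral method, and Kimiaei et al. [9] derived complexity bounds for safeguarded directions in the Lipschitz case. So it is already known that the Lipschitz assumption can be dropped.

Our aim is a simpler proof. Any analysis must show that one iteration is well defined: at a nonsolution the direction is a descent direction, the line search stops, and the hyperplane misses the current point. We arrange this argument so that it applies unchanged at a cluster point of the iterates. The classical Fejér inequality then finishes the proof.

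The tools are not new. Matrix forms of conjugate gradient directions go back to Perry [10] and Shanno [11], and the descent property of directions of the present type is due to Li [4]. Excluding a cluster point by showing that the method makes definite progress near it is the principle behind the convergence theorems of Zangwill [12] and Polak [13]. The Fejér inequality and the last step of our proof come from [2]. The contribution here is a representation of the HTTCGP direction and an arrangement of the proof that remove the intermediate estimates.

Section 2 explains the idea and states the method. Section 3 contains the complete proof. Section 4 compares it with earlier proofs, and Section 5 concludes.

**Notation** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $P_{\mathcal C}$ for the Euclidean projection onto $\mathcal C$. In particular, $P_{[\lambda,\nu]}[u]=\min\{\nu,\max\{\lambda,u\}\}$. The solution set of (1) is $\mathcal S$. We put $F_k=F(x_k)$ and $y_{k-1}=F_k-F_{k-1}$.

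## 2 Motivation and algorithm

The direction of [1] is $d_0=-F_0$ and, for $k\ge1$,

$$d_k=-F_k+\left(\frac{F_k^\top y_{k-1}}{w_k}-\frac{\|y_{k-1}\|^2F_k^\top d_{k-1}}{w_k^2}\right)d_{k-1}+t_k\frac{F_k^\top d_{k-1}}{w_k}\,y_{k-1}, \tag{4}$$

where $t_k\in[0,\bar t\,]$ is arbitrary and

$$w_k=\max\{\mu\|d_{k-1}\|\|y_{k-1}\|,\ d_{k-1}^\top y_{k-1},\ \|F_{k-1}\|^2\}.$$

The quantities $d_{k-1}$, $y_{k-1}$ and $w_k$ enter (4) only through the matrix

$$A_k=\frac{y_{k-1}d_{k-1}^\top}{w_k}.$$

We set $A_0=0$ and $t_0=0$. Lemma 1 below shows that the matrices $A_k$ are bounded, and that any matrix in place of $A_k$ would also give a descent direction. Descent therefore survives passage to a limit.

To treat the line search in the same way, we introduce the continuous function

$$G(x,d,\alpha)=-F(x+\alpha d)^\top d-\sigma\alpha\,P_{[\lambda,\nu]}\big[\|F(x+\alpha d)\|\big]\,\|d\|^2$$

and the set of trial steplengths $\mathcal T=\{\varsigma\rho^i: i=0,1,2,\dots\}$. In this notation the method of [1] reads as follows.

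**Algorithm 1 (HTTCGP)**

**Step 0.** Choose $x_0\in\mathcal C$, $\bar t\in[0,1)$, $\rho\in(0,1)$, $\gamma\in(0,2)$, $\mu,\varsigma,\sigma>0$, $0<\lambda\le\nu$ and $\epsilon\ge0$. Put $k=0$.

**Step 1.** If $\|F_k\|\le\epsilon$, stop.

**Step 2.** Form $d_k$ as above.

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\mathcal T$ with $G(x_k,d_k,\alpha)\ge0$, and put $z_k=x_k+\alpha_kd_k$.

**Step 4.** Put

$$x_{k+1}=P_{\mathcal C}[x_k-\gamma\xi_kF(z_k)],\qquad \xi_k=\frac{F(z_k)^\top(x_k-z_k)}{\|F(z_k)\|^2}.$$

Increase $k$ by one and return to Step 1.

**Remark 1** We allow $\epsilon=0$ in order to include the untruncated sequence, which is the subject of the convergence theorem. The method in [1] also stops if $d_k=0$. By Remark 2 below, this never happens.

## 3 Convergence property

Throughout this section $F$ is continuous, and we make two assumptions.

**(H1)** $\mathcal S\ne\emptyset$.

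**(H2)** $F(z)^\top(z-x^*)\ge0$ for all $z\in\mathbb R^n$ and all $x^*\in\mathcal S$.

Every monotone mapping satisfies (H2), as one sees by taking $y=x^*$ in (2). So the hypotheses of [1, Theorem 1] imply ours. Conditions of type (H2) are a familiar substitute for monotonicity; see [14].

Apart from the Bolzano–Weierstrass theorem, the only result we quote is the standard projection inequality [15]

$$\|P_{\mathcal C}[u]-p\|\le\|u-p\|,\qquad \forall u\in\mathbb R^n,\ p\in\mathcal C. \tag{5}$$

The first lemma describes the direction.

**Lemma 1** *For $A\in\mathbb R^{n\times n}$ and $t\in[0,1)$, let $Q(A,t)=I-A^\top+A^\top A-tA$. Then:*

*(i) $v^\top Q(A,t)v>0$ for every $v\neq0$;*

*(ii) $d_k=-Q(A_k,t_k)F_k$ and $\|A_k\|\le1/\mu$ whenever Step 2 is reached.*

*Proof* Part (i) follows from the identity

$$2v^\top Q(A,t)v=(1+t)\|v-Av\|^2+(1-t)\big(\|v\|^2+\|Av\|^2\big), \tag{6}$$

both sides of which equal $2\|v\|^2-2(1+t)v^\top Av+2\|Av\|^2$.

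Part (ii) is clear for $k=0$. For $k\ge1$ we have $w_k\ge\|F_{k-1}\|^2>0$, and (4) reads, term by term,

$$d_k=-F_k+A_k^\top F_k-A_k^\top A_kF_k+t_kA_kF_k.$$

Finally, $\|A_k\|=\|y_{k-1}\|\|d_{k-1}\|/w_k\le1/\mu$. □

The second lemma describes the line search at a pair $(x,d)$, which need not come from an iteration.

**Lemma 2** *Let $x,d\in\mathbb R^n$ satisfy $F(x)^\top d<0$. Then:*

*(i) $G(x,d,a)>0$ for some $a\in\mathcal T$;*

*(ii) if $\alpha>0$ and $G(x,d,\alpha)\ge0$, then $z=x+\alpha d$ satisfies $F(z)^\top(x-z)>0$. In particular, $F(z)\ne0$.*

*Proof* (i) As $i\to\infty$, we have $G(x,d,\varsigma\rho^i)\to G(x,d,0)=-F(x)^\top d>0$.

(ii) Since $d\ne0$, we have $F(z)^\top(x-z)=-\alpha F(z)^\top d\ge\sigma\lambda\alpha^2\|d\|^2>0$. □

**Remark 2** These two lemmas show that Algorithm 1 is well defined. If it does not stop in Step 1, then $F_k\ne0$, so $F_k^\top d_k<0$ by Lemma 1. By Lemma 2, the steplength $\alpha_k$ exists, $F(z_k)\ne0$ and $\xi_k>0$.

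The third lemma is the Fejér inequality of [2], with a relaxation factor. It involves the distance from $x_k$ to the separating hyperplane,

$$\delta_k=\frac{F(z_k)^\top(x_k-z_k)}{\|F(z_k)\|}=\xi_k\|F(z_k)\|.$$

**Lemma 3** *Suppose that (H1)–(H2) hold and that Algorithm 1 does not stop. Then $\{\|x_k-x^*\|\}$ is nonincreasing for every $x^*\in\mathcal S$, and $\delta_k\to0$.*

*Proof* By (H2), $\xi_kF(z_k)^\top(x_k-x^*)\ge\xi_kF(z_k)^\top(x_k-z_k)=\delta_k^2$. Hence (5) gives

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*-\gamma\xi_kF(z_k)\|^2\le\|x_k-x^*\|^2-\gamma(2-\gamma)\delta_k^2 .$$

Thus $\{\|x_k-x^*\|^2\}$ is nonincreasing and converges. Its successive differences tend to zero, so $\delta_k\to0$. □

We obtain the main theorem by repeating Remark 2 at a cluster point.

**Theorem 1** *Let $F$ be continuous and let (H1)–(H2) hold. Then Algorithm 1 either stops at some $x_k\in\mathcal C$ with $\|F_k\|\le\epsilon$, or generates an infinite sequence $\{x_k\}$ that converges to a solution of (1). In particular, this holds if (1) is solvable and $F$ is monotone and Lipschitz continuous.*

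*Proof* All iterates lie in $\mathcal C$. Suppose that the algorithm does not stop. The sequence $(x_k,A_k,t_k,\alpha_k)$ is bounded, by Lemma 3, Lemma 1(ii), $0\le t_k\le\bar t$ and $0<\alpha_k\le\varsigma$. So it converges along some infinite index set $\mathcal K$ to a point $(\hat x,\hat A,\hat t,\hat\alpha)$ with $\hat x\in\mathcal C$ and $0\le\hat t\le\bar t<1$. Along $\mathcal K$, Lemma 1(ii) and continuity give

$$d_k\to\hat d:=-Q(\hat A,\hat t)F(\hat x),\qquad z_k\to\hat z:=\hat x+\hat\alpha\hat d.$$

Since $G(x_k,d_k,\alpha_k)\ge0$ for all $k$, we also have $G(\hat x,\hat d,\hat\alpha)\ge0$.

Assume that $F(\hat x)\ne0$. Then $F(\hat x)^\top\hat d<0$ by Lemma 1(i), so Lemma 2(i) provides $a\in\mathcal T$ with $G(\hat x,\hat d,a)>0$. For all large $k\in\mathcal K$ we then have $G(x_k,d_k,a)>0$, and hence $\alpha_k\ge a$ by Step 3. Thus $\hat\alpha>0$, and Lemma 2(ii) yields

$$\lim_{k\to\infty,\ k\in\mathcal K}\delta_k=\frac{F(\hat z)^\top(\hat x-\hat z)}{\|F(\hat z)\|}>0.$$

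This contradicts Lemma 3.

Therefore $\hat x\in\mathcal S$. By Lemma 3, $\{\|x_k-\hat x\|\}$ is nonincreasing. It tends to zero along $\mathcal K$, so the whole sequence $\{x_k\}$ converges to $\hat x$. □

**Remark 3** For $\epsilon=0$, the method either reaches a solution or converges to one. For $\epsilon>0$, it stops after finitely many iterations, since an infinite run would give $F_k\to0$.

## 4 Comparison with earlier proofs

Table 1 compares Section 3 with two earlier proofs. The first is the original one [1, Section 3]. The second is the shortest proof without Lipschitz continuity that we know of. It consists of [1, Lemmas 2 and 3(i)] followed by the unaccelerated case of [7, Lemma 4.2 and Theorem 4.1], and its pattern reappears in [8, Lemma 9 and Theorem 1]. The frameworks [5, 6] are cited for context only; we have not examined their proofs.

**Table 1** Ingredients of three convergence proofs for the HTTCGP

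| Ingredient | [1] | [1] with [7] | Section 3 |
|---|---|---|---|
| Fejér inequality | yes | yes | yes |
| Finite termination of the line search | yes | yes | yes |
| Separate bounds on the coefficients in (4), with a special case for $y_{k-1}=0$ | yes | yes | no |
| The constants in (3) | yes | yes | no |
| A further line search argument at the rejected steplength $\alpha_k/\rho$ | yes | yes | no |
| A Lipschitz constant and a lower bound for all $\alpha_k$ | yes | no | no |
| A bound for $\lVert F(z_k)\rVert$ and the limit $\alpha_k\lVert d_k\rVert\to0$ | yes | yes | no |
| An intermediate limit statement for $\lVert F_k\rVert$ | yes | yes | no |
| Number of subsequences extracted | 1 | 2 | 1 |

The savings have three sources. First, the direction is handled by the identity (6) and the bound $\|A_k\|\le1/\mu$. These imply estimates of the form (3), but the proof never has to derive or use them. Second, Lemma 2 serves both at the iterates and at the cluster point, so the line search is analyzed only once. Third, the limit of $\delta_k$ is evaluated directly, so its numerator and denominator need no uniform bounds.

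The argument is qualitative. It gives neither the explicit steplength bound of [1, Lemma 3(ii)] nor a rate of the kind obtained in [9]. Neither is part of the convergence theorem.

## 5 Conclusions

We have reproved the global convergence theorem of Yin et al. for the unmodified HTTCGP method and all its admissible parameters. The proof consists of one algebraic identity, the continuity of the line search test, the Fejér inequality and one convergent subsequence. It needs only that $F$ is continuous, that (1) is solvable, and that (H2) holds, as it does for every monotone mapping.
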